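\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,tcolorbox}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Frequency and Height of Overshoots\\ in Monotone Accelerated Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The monotone accelerated methods \texttt{M-NAG} and \texttt{M-FISTA} discard every trial point that raises the objective. Fu and Shi proved that they converge linearly on $L$-smooth, $\mu$-strongly convex problems, with an exponent of order $q=\mu/L$. We determine how far any redesign can raise this exponent, in terms of what it discards. For $\eta\in[0,1]$, call an iteration an $\eta$-overshoot if its trial error exceeds $1+\eta$ times the best error so far. Consider deterministic schemes that know the optimal value and make at most $\rho N$ such overshoots in $N$ iterations. In dimension at least $8N+4$, and for $q$ below an absolute constant, we prove that the best worst-case exponent is of order
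\[
\min\Big\{\sqrt q,\ \max\big\{q,\ \sqrt{q\rho},\ \sqrt{q\eta},\ (q\rho\eta)^{1/3}\big\}\Big\}.
\]
The lower bound allows an arbitrary rule for choosing the next point. It is matched by a restarted variant of \texttt{M-NAG} that freezes its mixed sequence after successful steps, and this variant extends to composite problems. For convex objectives in the same dimensions, we also prove that every deterministic scheme with an $O(1/N^2)$ guarantee produces $\Omega(N)$ separate peaks in its trial values on some instance.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large convex problems of the form
\[
\min_{x\in\R^d}f(x)
\]
are usually solved with gradient methods, and one would like such a method to be both fast and steady. Gradient descent with step size $s\le1/L$ is steady, since it never increases $f$. On $L$-smooth, $\mu$-strongly convex functions its error decays like $\exp(-\alpha k)$, with an \emph{exponent} $\alpha$ of order $q=\mu/L$. Nesterov's accelerated gradient method (\texttt{NAG}), with momentum tuned to $\mu$, reaches an exponent of order $\sqrt q$, but its function values oscillate~\cite{N83,N18}.

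Beck and Teboulle~\cite{BT09b} removed these oscillations from the output by a comparison. With a momentum parameter $r\ge2$ and $y_0=x_0$, their method \texttt{M-NAG} reads
\begin{subequations}\label{eq:mnag}
\begin{align}
z_k&=y_k-s\nabla f(y_k),\\
x_{k+1}&=\begin{cases}z_k,&f(z_k)\le f(x_k),\\ x_k,&f(z_k)>f(x_k),\end{cases}\label{eq:compare}\\
y_{k+1}&=x_{k+1}+\tfrac{k}{k+r+1}(x_{k+1}-x_k)+\tfrac{k+r}{k+r+1}(z_k-x_{k+1}).\label{eq:momentum}
\end{align}
\end{subequations}
For $0<s<1/L$, Fu and Shi~\cite{FS} established the rate $O\big(k^{-2}[1+(1-Ls)\mu s/4]^{-k}\big)$ for this method and for its proximal version \texttt{M-FISTA}. The exponent is again of order $q$. They closed by asking whether a constant-momentum variant, \texttt{M-NAG-SC}, attains the order $\sqrt q$.

Monotonicity of $f(x_k)$ cannot by itself limit the rate, because any method may report its best point. The oscillations then move to the discarded points $z_k$. To judge how steady a monotone method is, one has to ask how often these points go uphill, and by how much. This leads to the following question.

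\begin{tcolorbox}
If~\eqref{eq:momentum} may be replaced by any rule, how large can the exponent be for a given frequency and height of the discarded steps?
\end{tcolorbox}

\subsection{Two key observations}

Write $\Delta(x)=f(x)-f^\star$, where $f^\star=\min f$. We call iteration $k$ an \emph{$\eta$-overshoot} if
\begin{equation}\label{eq:overshoot}
\Delta(z_k)>(1+\eta)\Delta(x_k).
\end{equation}
The $0$-overshoots are the rejections in~\eqref{eq:compare}. We allow a fraction $\rho$ of the iterations to be $\eta$-overshoots, and place no limit on smaller ones. The next two observations are informal; Sections~\ref{sec:lower} and~\ref{sec:upper} contain the proofs.

\subsubsection{Ramps and walls}

Normalize $\mu$ and the current error to order one, so that $L\approx1/q$. Suppose that the method is descending a ramp of slope $\gamma$. If it steps a distance $\ell$ past the explored part, an adversary can place a wall there that adds about $\ell^2/q$ to the value. The method is therefore safe from an $\eta$-overshoot only when $\ell\lesssim q\gamma+\sqrt{q\eta}$, and such a step gains $\gamma\ell$.

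After each wall the adversary starts a ramp in a new direction. It can afford about $M=\gamma^2$ directions before it must concede a constant fraction of the error. The progress per iteration is thus at most of order
\[
qM+\sqrt{q\eta M}+\rho/M .
\]
Minimizing over $M\ge1$, and recalling the classical limit $\sqrt q$, suggests the exponent
\begin{equation}\label{eq:alpha}
\alpha(\rho,\eta)=\min\{\sqrt q,\ \bar\alpha(\rho,\eta)\},\qquad
\bar\alpha(\rho,\eta)=\max\big\{q,\ \sqrt{q\rho},\ \sqrt{q\eta},\ (q\rho\eta)^{1/3}\big\}.
\end{equation}
The main difficulty is that a method may keep its best value high on purpose and explore beneath it without any rejection. Our construction reveals new ramps only at low points, and it keeps the walls of earlier scales inactive there.

\subsubsection{The mixed sequence pays for overshoots}

Put $\tau_k=r/(k+r)$, and let $u_k=((k+r)y_k-kx_k)/r$ be the mixed sequence $\mathbf R_k$ of~\cite{FS} divided by $r$. Then \texttt{M-NAG} takes the form
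\begin{equation}\label{eq:mixed}
y_k=(1-\tau_k)x_k+\tau_ku_k,\qquad u_{k+1}=u_k-\frac{s}{\tau_k}\nabla f(y_k).
\end{equation}
A rejected step lowers $\|u_k-x^\star\|^2$ by an amount that grows with the height of the overshoot. A successful step may raise this distance again. If the update of $u_k$ is skipped after sufficiently successful steps, the distance becomes a Lyapunov function on its own, and it bounds the total height of all overshoots.

\subsection{Overview of contributions}

Our results concern the deterministic monotone schemes of Definition~\ref{def:scheme}, which may use $\mu$, $L$ and $f^\star$. The lower bounds for $N$ iterations require $d\ge8N+4$.

\begin{itemize}
\item[(\textbf{I})] Let $\eta\in[0,1]$, and let $q$ be below an absolute constant. A scheme that never makes more than $\rho N$ $\eta$-overshoots has worst-case relative error at least $c\exp(-CN\alpha(\rho,\eta))$ (Theorem~\ref{thm:lower}). In particular, the order $q$ obtained in~\cite{FS} cannot be improved by a scheme with $\rho,\eta=O(q)$.

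\item[(\textbf{II})] A lazy, restarted variant of \texttt{M-NAG}, which uses $f^\star$, respects the same budget and has relative error at most $2^{1-N\alpha(\rho,\eta)/108}$ (Theorem~\ref{thm:upper}). Hence~\eqref{eq:alpha} is the optimal exponent up to absolute constants; Table~\ref{tab:regimes} gives examples. The upper bound also holds for composite objectives (Theorem~\ref{thm:composite}).

\item[(\textbf{III})] For small $q$ and large $N$, an exponent of order $\sqrt q$ forces a frequency $\Omega(\min\{1,\sqrt q/\eta\})$ of $\eta$-overshoots on some instance, for each $\eta$ up to a constant (Corollary~\ref{cor:spectrum}). The lazy scheme meets this bound for all heights at once.

\item[(\textbf{IV})] Consider convex functions with a minimizer within distance $R$. If a scheme guarantees error $\varepsilon$, then for each $h\in[0,\varepsilon]$ its trial values have at least $\lfloor cLR^2/(N\varepsilon+N^2h)\rfloor$ separate peaks of height $h$ on some instance (Theorem~\ref{thm:peaks}). An $O(1/N^2)$ rate thus forces $\Omega(N)$ changes of direction.
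\end{itemize}

\begin{table}[htb]
\centering
\begin{tabular}{lccccccc}
\toprule
Frequency $\rho$ & $q$ & $q^{1/2}$ & $0$ & $q^{1/2}$ & $q^{1/4}$ & $0$ & $q^{1/4}$\\
Height $\eta$ & $q$ & $0$ & $q^{1/2}$ & $q^{1/2}$ & $0$ & $q^{1/4}$ & $q^{1/4}$\\
\midrule
Optimal exponent & $q$ & $q^{3/4}$ & $q^{3/4}$ & $q^{2/3}$ & $q^{5/8}$ & $q^{5/8}$ & $q^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Values of~\eqref{eq:alpha}. Because of the cube root, the two allowances together can give a better power of $q$ than either gives alone.}
\label{tab:regimes}
\end{table}

\subsection{Related works and organization}

Linear convergence of \texttt{NAG} without knowledge of $\mu$ was proved in~\cite{LSY,BCL} and carried over to the monotone methods in~\cite{FS}, where the best exponent is about $q/16$. Wang and Peypouquet~\cite{WP} raised this to about $q/3$ by adding a correction term. When $\mu$ is known, monotone schemes with exponent of order $\sqrt q$ exist~\cite[Appendix~B]{CP}. These results do not bound the number or the height of the discarded steps.

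The classical lower bounds~\cite{NY,N18}, sharpened in~\cite{DT}, limit the exponent to order $\sqrt q$, whether or not the method oscillates. Closest in spirit to our question, Kornowski and Shamir~\cite{KS} showed with one-dimensional examples that accelerating gradient descent through its step sizes requires long steps, and that long steps overshoot. Further lower bounds for step size schedules appear in~\cite{MC,TFZH}. Those works fix the form of the iteration, whereas we allow any deterministic rule and constrain only the values it produces.

We borrow several tools. The resisting oracle is due to Nemirovski and Yudin~\cite{NY}, and the use of a smoothed maximum of affine functions follows Guzm\'an and Nemirovski~\cite{GN}. Slowing an accelerated method to gain robustness is the idea of the intermediate methods in~\cite{DGN}. Restarting when a known gap has shrunk by a fixed factor is analyzed in~\cite{RA}. The distinction between large and small gradients in Section~\ref{sec:smooth} is the one that motivates linear coupling~\cite{AO}.

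Section~\ref{sec:prelim} fixes the model and recalls standard facts. Section~\ref{sec:lower} constructs the adversary and proves the lower bounds. Section~\ref{sec:upper} analyzes the matching schemes, first for smooth and then for composite objectives. Section~\ref{sec:conclusion} discusses limitations and open problems.

\section{Preliminaries}\label{sec:prelim}

As in~\cite{N18,FS}, $\mathcal F^0(\R^d)$ denotes the real-valued convex functions, $\mathcal F^1_L(\R^d)$ those with $L$-Lipschitz gradient, and $\mathcal S^1_{\mu,L}(\R^d)$ the $\mu$-strongly convex members of $\mathcal F^1_L(\R^d)$. For $f\in\mathcal F^1_L(\R^d)$ and all $x,y$, we have~\cite{N18}
\begin{align}
f\big(y-\tfrac1L\nabla f(y)\big)-f(x)&\le\langle\nabla f(y),y-x\rangle-\tfrac1{2L}\|\nabla f(y)\|^2,\label{eq:fund}\\
f(y)-f(x)&\le\langle\nabla f(y),y-x\rangle-\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\label{eq:coco}
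\end{align}
If $f\in\mathcal S^1_{\mu,L}(\R^d)$ has minimizer $x^\star$, then $\frac\mu2\|x-x^\star\|^2\le\Delta(x)$.

\begin{defn}[Monotone scheme]\label{def:scheme}
A query at $w$ returns $f(w)$ and $\nabla f(w)$. A \emph{monotone scheme} first queries $x_0$. In iteration $k=0,\dots,N-1$ it selects $y_k\in\R^d$ and $s_k\in[0,1/L]$, queries $y_k$, queries the trial point $z_k=y_k-s_k\nabla f(y_k)$, and defines $x_{k+1}$ by~\eqref{eq:compare}. The selections are arbitrary deterministic functions of the earlier answers. They may also depend on $x_0$, $N$, $f^\star$ and the parameters of the function class.
\end{defn}

With step size at most $1/L$, this definition covers \texttt{M-NAG}, \texttt{M-NAG-SC} and the smooth case of the monotone method in~\cite{WP}. It covers \texttt{NAG} and its restarted versions, whose iterates are then the points $z_k$. With $s_k=0$ it covers every deterministic first-order method that reports its best query.

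For $F\in\mathcal F^0(\R^d)$ and $\lambda>0$, the Moreau envelope is
\[
F_\lambda(w)=\min_u\Big\{F(u)+\frac1{2\lambda}\|u-w\|^2\Big\},
\]
and $p_F(w)$ denotes the point attaining the minimum. The following facts are standard~\cite[Chapters~5 and~6]{B17}. The envelope belongs to $\mathcal F^1_{1/\lambda}(\R^d)$ and has the same minimum and minimizers as $F$. For $p=p_F(w)$,
\begin{equation}\label{eq:moreau}
\nabla F_\lambda(w)=\frac{w-p}{\lambda}\in\partial F(p),\qquad F_\lambda(w)=F(p)+\frac\lambda2\|\nabla F_\lambda(w)\|^2.
\end{equation}
If $F$ is $1$-strongly convex, then $F_\lambda$ is $\frac1{1+\lambda}$-strongly convex, because its conjugate $F^*+\frac\lambda2\|\cdot\|^2$ is $(1+\lambda)$-smooth.

\begin{lemma}\label{lem:consistent}
Let $\widetilde F\ge F$ be convex, and suppose that $\widetilde F(p)=F(p)$ at $p=p_F(w)$. Then $p_{\widetilde F}(w)=p$, and the two envelopes have the same value and gradient at $w$.
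\end{lemma}

\begin{proof}
The function being minimized has not decreased anywhere, and it is unchanged at its old minimizer. Now use~\eqref{eq:moreau}.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Run a monotone scheme on $f=F_\lambda$, where $\lambda=2/L$. Let $w$ be one of the two queries of iteration $k$, let $p=p_F(w)$, and let $m$ be the least value returned before this query. Then
\[
F(p)\le f(z_k)\le f(w).
\]
If $F(p)>m$, then also $m=f(x_k)$.
\end{lemma}

\begin{proof}
For $w=z_k$ the inequalities follow from~\eqref{eq:moreau}. For $w=y_k$, convexity and smoothness give $f(y_k)-s_k\|\nabla f(y_k)\|^2\le f(z_k)\le f(y_k)$, and we use~\eqref{eq:moreau} with $s_k\le\lambda/2$.

Since $f(z_i)\le f(y_i)$ for all $i$, the least value returned before iteration $k$ is $f(x_k)$. The only other query that can precede $w$ is $y_k$. If $F(p)>m$, its value satisfies $f(y_k)\ge f(z_k)>m$.
\end{proof}

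\section{Lower bounds for monotone schemes}\label{sec:lower}

We first construct one stage of the adversary, during which the error stays of order one. We then repeat the stage on shrinking scales to treat strongly convex functions. A single stage gives the result for convex functions.

\subsection{The construction of a resisting oracle}

Fix $\sigma\in\{0,1\}$, $\lambda>0$, $\eta\in[0,1]$ and integers $M,T\ge1$. Set
\[
\gamma=250\sqrt M,\qquad\Gamma=\max\big\{100\gamma,\sqrt{\eta/\lambda}\big\},\qquad\delta=\lambda\Gamma^2>0 .
\]
We assume that
\begin{equation}\label{eq:condition}
100\,T\lambda\gamma\Gamma=T\max\big\{6.25\cdot10^8\,\lambda M,\ 2.5\cdot10^4\sqrt{\lambda\eta M}\big\}\le1 .
\end{equation}
Since $\delta=\max\{6.25\cdot10^8\lambda M,\eta\}$, this implies $\eta\le\delta\le1$.

The adversary maintains a convex function $\psi$ and answers with the envelope of
\[
F(u)=\frac\sigma2\|u\|^2+\psi(u).
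\]
For each answered query $w_i$ it stores the \emph{recorded point} $p_i=p_F(w_i)$. It also keeps a subspace $V$ containing all $w_i$ and $p_i$. We write $m=\min_iF_\lambda(w_i)$, with $m=+\infty$ before the first query. Note that $m\ge\min_i\psi(p_i)$. The state is \emph{admissible} if:
\begin{itemize}
\item[(A1)] $\psi(u)\ge\|u\|-6$ for all $u$;
\item[(A2)] wherever $\psi\le60$, all subgradients of $\psi$ have norm at most $2\Gamma$;
\item[(A3)] $\psi(p_i)\ge0$ at all recorded points;
\item[(A4)] $\psi(v)\le-5$ for all $v\in V^\perp$ with $\|v\|\le1$.
\end{itemize}
The \emph{initial state} has $\psi(u)=\|u\|-6$, $V=\{0\}$ and no queries. It is admissible.

Conditions (A1) and (A2) are preserved when $\psi$ is replaced by its maximum with an affine function of slope at most $2\Gamma$. They also make the smoothing local. Indeed, let $p=p_F(w)$ satisfy $\psi(p)\le60$. Then $\|p\|\le66\le\Gamma$, so all subgradients of $F$ at $p$ have norm at most $3\Gamma$. By~\eqref{eq:moreau},
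\begin{equation}\label{eq:local}
\psi(p)\le60\quad\Longrightarrow\quad\|p\|\le\Gamma,\quad\|w-p\|\le3\lambda\Gamma,\quad F_\lambda(w)-F(p)=\frac{\|w-p\|^2}{2\lambda}\le5\delta .
\end{equation}

A stage starts from an admissible state, in waiting mode, with a threshold $b=0$. On receiving a query $w$, the adversary computes $p=p_F(w)$, adds $w$ and $p$ to $V$, and picks a unit vector $e'\perp V$. It then acts according to its mode.

\begin{itemize}
\item[(\textbf{1})] \textbf{Waiting mode: construction of a ramp.} If $\psi(p)\ge b$, nothing changes. Otherwise the adversary \emph{opens a round}. It enters active mode and sets
\[
e=e',\qquad\psi\leftarrow\max\{\psi,\ b-\gamma\langle e,\cdot\rangle\},\qquad\omega=b-6\delta .
\]

\item[(\textbf{2})] \textbf{Active mode: construction of a wall.} The adversary forms
\[
\widehat\psi=\max\{\psi,\ \omega+\Gamma\langle e-e',\cdot\rangle\},\qquad\widehat F=\tfrac\sigma2\|\cdot\|^2+\widehat\psi,\qquad\widehat p=p_{\widehat F}(w),
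\]
and tests whether
\begin{equation}\label{eq:test}
\widehat F(\widehat p)>m+27\delta .
\end{equation}
If so, it \emph{builds the wall} by setting $\psi\leftarrow\widehat\psi$, and closes the round. If not, it keeps $\psi$ and sets $\omega\leftarrow\min\{\omega,\ \psi(p)-\Gamma\langle e,p\rangle\}$.
\end{itemize}

The query is then answered and recorded using the updated $F$. Both $e'$ and the recorded point are added to $V$, so each query raises $\dim V$ by at most four. \emph{Closing a round} means returning to waiting mode with
\begin{equation}\label{eq:close}
b\leftarrow b-\frac\gamma\Gamma\,(b-\omega+3\delta).
\end{equation}
The stage ends when it has answered $T$ queries, when it has built $M$ walls, or when the queries run out. A round still open at that time is closed without a wall.

\begin{lemma}\label{lem:stage}
A stage preserves (A1), (A2) and all answers already given. Moreover:
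\begin{itemize}
\item[(i)] A query that opens a round receives a value at most $18\sigma+\min\{0,m\}+5\delta$. In particular, $m\le23$ once the first round has been opened.
\item[(ii)] At the end of the stage, $\psi(p_i)\ge-1$ at all recorded points.
\item[(iii)] At the end of the stage, there is $\bar u\in V$ with $\|\bar u\|\le1/20$ such that $\psi(\bar u+v)\le-5$ for all $v\in V^\perp$ with $\|v\|\le1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Ramps and walls have slopes $\gamma$ and $\sqrt2\,\Gamma$, so (A1) and (A2) persist. The updates keep $b\le0$, and $\omega\le b$ during a round. We show by induction that all recorded points satisfy
\begin{equation}\label{eq:invariant}
\psi(p_i)\ge b\ \text{ in waiting mode},\qquad\psi(p_i)\ge\omega+\Gamma\langle e,p_i\rangle\ \text{ in active mode}.
\end{equation}
This holds at the start by (A3). Since $e'$ is orthogonal to the earlier recorded points,~\eqref{eq:invariant} shows that a new ramp or wall does not change $\psi$ at those points. Lemma~\ref{lem:consistent} then preserves the earlier answers. A query that adds neither a ramp nor a wall preserves~\eqref{eq:invariant} by construction. It remains to check the opening and closing of a round.

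\smallskip\noindent\emph{Opening a round.} Before the update, $\psi(p)<b\le0$, so $\|p\|\le6$ and~\eqref{eq:local} applies. After the update, $\psi(p)=b$ because $e\perp p$. The returned value is therefore at most
\[
\frac\sigma2\|p\|^2+b+\frac{\|w-p\|^2}{2\lambda}\le18\sigma+b+5\delta .
\]
By~\eqref{eq:invariant} we have $b\le\min\{0,m\}$, which proves (i). The new recorded point $p'$ has $\psi(p')\le23$. Since $e\perp w$,~\eqref{eq:local} gives $|\langle e,p'\rangle|\le3\lambda\Gamma$, and hence
\[
\psi(p')-\Gamma\langle e,p'\rangle\ge b-(\gamma+\Gamma)\langle e,p'\rangle\ge b-6\delta=\omega .
\]
The earlier recorded points are orthogonal to $e$ and have $\psi(p_i)\ge b\ge\omega$. Thus~\eqref{eq:invariant} holds.

\smallskip\noindent\emph{Closing a round.} Take a recorded point $p_i$ with $\psi(p_i)\le60$, and put $t=\langle e,p_i\rangle$. We claim that
\[
\psi(p_i)\ge b-\gamma t\qquad\text{and}\qquad\psi(p_i)\ge\omega-3\delta+\Gamma t .
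\]
The first bound comes from the ramp. The second follows from~\eqref{eq:invariant}, except at the point $\widehat p$ of a wall just built. There it comes from the wall itself, since $e'\perp w$ and~\eqref{eq:local} give $\Gamma\langle e',\widehat p\rangle\le3\delta$. Averaging the two bounds with weights proportional to $\Gamma$ and $\gamma$ yields
\[
\psi(p_i)\ge b-\frac{\gamma}{\gamma+\Gamma}(b-\omega+3\delta),
\]
which is at least the new threshold~\eqref{eq:close}. Points with $\psi(p_i)>60$ also lie above that threshold. This completes the induction.

\smallskip\noindent\emph{Proof of (ii).} Consider a query in active mode for which~\eqref{eq:test} fails. Let $m^+$ and $\omega^+$ be the values after it is answered. By (i), $\widehat\psi(\widehat p)\le\widehat F(\widehat p)\le50$. Thus~\eqref{eq:local} applies to $\widehat F$, and
\[
\psi(p)\le F_\lambda(w)\le\widehat F_\lambda(w)\le55 .
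\]
So~\eqref{eq:local} applies to $F$ as well. We obtain $\|p-\widehat p\|\le6\lambda\Gamma$ and $F(p)\ge m^+-5\delta$. The convex function
\[
Q(u)=\tfrac\sigma2\|u\|^2+\omega+\Gamma\langle e-e',u\rangle
\]
satisfies $Q\le\widehat F$ and $\|\nabla Q(p)\|\le3\Gamma$. Hence $Q(p)\le Q(\widehat p)+18\delta\le m+45\delta$. Because $e'\perp p$,
\begin{equation}\label{eq:advance}
\omega-\omega^+=\max\{0,\ Q(p)-F(p)\}\le(m-m^+)+50\delta .
\end{equation}

We now sum~\eqref{eq:close} over the rounds; if there are none, (ii) is immediate. In each round, $b-\omega+3\delta$ equals $9\delta$ plus the decrements~\eqref{eq:advance}, and we charge the $9\delta$ to the opening query. All these decrements occur while $m\le23$, and the final $m$ is at least the final $b$. By~\eqref{eq:condition}, the final threshold therefore satisfies
\[
-b\le\frac\gamma\Gamma\,(50T\delta+23-b)\le\frac12+\frac{23-b}{100}.
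\]
This gives $b\ge-1$, and (ii) follows from~\eqref{eq:invariant}.

\smallskip\noindent\emph{Proof of (iii).} There are at most $M$ rounds. Let $e_j$ be their ramp directions, and let $e_j'$ be the new directions of the walls that were built. These vectors are orthonormal, and they are orthogonal to the subspace $V$ with which the stage began. Put
\[
\bar u=\frac5\gamma\Big(\sum_je_j+2\sum_je_j'\Big),\qquad\text{so that}\qquad\|\bar u\|^2\le\frac{125M}{\gamma^2}=\frac1{500}.
\]
At $\bar u+v$, the function with which the stage began is at most $-5$ by (A4). Each ramp equals its threshold minus $5$, and each wall equals its offset $\omega$ minus $5\Gamma/\gamma$. All thresholds and offsets are nonpositive, so $\psi(\bar u+v)\le-5$.
\end{proof}

\subsection{Lower bound for strongly convex functions}

To begin another stage we magnify a neighborhood of $\bar u$. This makes the old walls too steep for (A2). The next lemma covers them, throughout the new low region, by a flatter copy of the old function.

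\begin{lemma}\label{lem:zoom}
Let $\sigma=1$ and $\theta=1/250$. At the end of a stage, change variables by $u=\bar u+\theta u'$, also in the stored queries and recorded points. There is a convex function $\psi'$ that makes the new state admissible and satisfies
\begin{equation}\label{eq:zoom}
F'(u'):=\tfrac12\|u'\|^2+\psi'(u')\ \ge\ \theta^{-2}\big(F(u)+3\big),
\end{equation}
with equality at all recorded points.
\end{lemma}

\begin{proof}
The transformed points stay in $V$ because $\bar u\in V$. Define
\[
D(u)=\psi(u)+\langle\bar u,u\rangle-\tfrac12\|\bar u\|^2+3,\qquad
\psi'(u')=\max\Big\{\frac{D(u)}{\theta^2},\ \frac{2D(u)+1}{4\theta},\ \|u'\|-6\Big\}.
\]
Since $F(u)+3=\frac12\|u-\bar u\|^2+D(u)$, the first entry gives~\eqref{eq:zoom}. The third entry gives (A1).

At a recorded point, Lemma~\ref{lem:stage}(ii) and (A1) yield $\psi(u)\ge-\frac9{10}+\frac1{10}(\|u\|-6)$. Using $\|\bar u\|\le1/20$, we get
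\[
D(u)\ge\frac{\|u\|}{20}+\frac32-\frac1{800}\ge1+\frac{\theta\|u'\|}{20}.
\]
The first entry is then the largest, and it is positive. This proves (A3) and the equality in~\eqref{eq:zoom}.

If $u'\in V^\perp$ and $\|u'\|\le1$, then Lemma~\ref{lem:stage}(iii) gives $D(u)\le-2+\frac12\|\bar u\|^2\le-1$. All three entries are then at most $-5$, which is (A4).

Finally, suppose that $\psi'(u')\le60$. Since $1/(4\theta)>60$, we have $D(u)<0$, so the first entry is strictly smaller than the second. Moreover,
\[
\psi(u)<\frac{\|u\|}{20}-2\le\frac{\psi(u)+6}{20}-2,
\]
so $\psi(u)<0$ and (A2) applies to $\psi$ at $u$. The subgradients of the second entry with respect to $u'$ form the set $\frac12(\partial\psi(u)+\bar u)$, and thus have norm at most $2\Gamma$. Those of the third entry have norm at most one. This proves (A2) for $\psi'$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $q_0,c,C>0$ with the following property. Let $q=\mu/L\le q_0$, $N\ge1$, $d\ge8N+4$, $\rho\ge0$ and $\eta\in[0,1]$. For every monotone scheme and every $x_0$, there is $f\in\mathcal S^1_{\mu,L}(\R^d)$ with $f^\star=0<f(x_0)$ such that either more than $\rho N$ of the $N$ iterations are $\eta$-overshoots, or
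\begin{equation}\label{eq:lower}
\Delta(x_N)\ge c\,\exp\big(-CN\alpha(\rho,\eta)\big)\,\Delta(x_0).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\alpha:=\bar\alpha(\rho,\eta)\le\sqrt q$. Otherwise we apply the result for $(\rho,\eta)=(1,0)$, where $\bar\alpha=\sqrt q$ and the first alternative is impossible. After a translation and a scaling of the objective, we may also take $x_0=0$ and $\mu=1/2$.

\smallskip\noindent\emph{Parameters.} Let $C_0=5\cdot10^9$ and $q_0=C_0^{-2}$, and choose
\[
\sigma=1,\qquad\lambda=\frac2L=4q,\qquad M=\Big\lfloor\frac\rho\alpha\Big\rfloor+1,\qquad T=\Big\lfloor\frac1{C_0\alpha}\Big\rfloor .
\]
Since $C_0\alpha\le1$, we have $T\ge1$ and $1/T\le2C_0\alpha$. The definition of $\bar\alpha$ gives
\[
\frac\rho M\le\alpha,\qquad qM\le q+\frac{q\rho}{\alpha}\le2\alpha,\qquad q\eta M\le q\eta+\frac{q\rho\eta}{\alpha}\le2\alpha^2 .
\]
The maximum in~\eqref{eq:condition} is therefore at most $C_0\alpha$, so that condition holds.

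\smallskip\noindent\emph{The objective.} Starting from the initial state, run stages until all $2N+1$ queries are answered. Apply Lemma~\ref{lem:zoom} after every stage, including the last, and let $J$ be the number of stages. Put $\beta=3/(1-\theta^2)\in(3,4)$. After $j$ changes of variables, the local function $F$ represents
\[
H(x)=\theta^{2j}\Big(F\big(\theta^{-j}(x-o_j)\big)+\beta\Big),\qquad o_0=0,\quad o_{j+1}=o_j+\theta^j\bar u_j,
\]
where $\bar u_j$ is the center used in the next change of variables. The envelope $H_\lambda$ is related to $F_\lambda$ by the same formula, and the scheme receives the values and gradients of $H_\lambda$. It is told that $f^\star=0$.

Since $\beta-3=\theta^2\beta$, inequality~\eqref{eq:zoom} says that a change of variables only raises $H$ and leaves it unchanged at the recorded points. All answers are thus preserved by Lemma~\ref{lem:consistent}.

At the very end, replace $\psi$ by $\max\{\psi,-\beta\}$ and let $f=H_\lambda$. By (A3), this also preserves the answers. By (A4), we now have $\min F=F(0)=-\beta$, so indeed $f^\star=0$. The function $H$ is $1$-strongly convex and $\lambda\le1$, so $f\in\mathcal S^1_{\mu,L}(\R^d)$. The interaction is therefore the actual run of the scheme on $f$.

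By (A3), every returned value is at least $\theta^{2J}\beta$. The first query $x_0=0$ has $p=0$ and opens a round, after which $F(0)=0$. Thus $f(x_0)\le\beta$, and
\begin{equation}\label{eq:ratio}
\Delta(x_N)\ge\theta^{2J}\Delta(x_0)>0 .
\end{equation}

\smallskip\noindent\emph{Counting the stages.} When a wall is built, Lemma~\ref{lem:stage}(i) gives $m+\beta\le27$. Since $\delta\ge\eta$, the test~\eqref{eq:test} implies
\[
\widehat F(\widehat p)+\beta>(1+\eta)(m+\beta).
\]
By Lemma~\ref{lem:sandwich}, applied to $H$, the iteration containing this query is an $\eta$-overshoot. Two walls are always separated by a query that opens a round, so they belong to different iterations.

Suppose that there are at most $\rho N$ $\eta$-overshoots, and hence at most $\rho N$ walls. Every stage except the last contains $T$ queries or $M$ walls. Consequently,
\[
J\le1+\frac{2N+1}{T}+\frac{\rho N}{M}\le1+(6C_0+1)N\alpha .
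\]
Substituting this into~\eqref{eq:ratio} proves~\eqref{eq:lower}.
\end{proof}

The theorem also applies to schemes that were not designed with a budget in mind.

\begin{corollary}\label{cor:spectrum}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $q\le q_0$ and $d\ge8N+4$. Suppose that a monotone scheme guarantees $\Delta(x_N)\le\exp(-aN)\Delta(x_0)$ on $\mathcal S^1_{\mu,L}(\R^d)$, where $c_1a\ge\max\{q,1/N\}$. Then for each $0\le\eta\le\min\{1,c_1a^2/q\}$, there is an objective in this class on which the fraction of $\eta$-overshoots exceeds
\[
\rho=\frac{c_1a^3}{q(a+\eta)} .
\]
\end{corollary}

\begin{proof}
For this $\rho$, each of the four terms of $\bar\alpha(\rho,\eta)$ is at most $c_1^{1/3}a$. Since $aN\ge1/c_1$, inequality~\eqref{eq:lower} contradicts the guarantee if $c_1$ is small enough. The first alternative of Theorem~\ref{thm:lower} must hold.
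\end{proof}

When $a$ is of order $\sqrt q$, this fraction is of order $\min\{1,\sqrt q/\eta\}$. At one end of the range, a constant fraction of the trial points overshoot by a relative amount of order $\sqrt q$. At the other end, the trial error exceeds the best error by a constant factor once in every $O(1/\sqrt q)$ iterations on average.

\subsection{Separate peaks for convex functions}

Many overshoots could in principle belong to one long excursion above the best value. When $\sigma=0$, each new ramp brings the value back down, and we obtain a stronger conclusion.

\begin{theorem}\label{thm:peaks}
There is an absolute constant $c_2>0$ with the following property. Let $d\ge8N+4$ and $\varepsilon>0$. Suppose that a monotone scheme guarantees $\Delta(x_N)\le\varepsilon$ for every $f\in\mathcal F^1_L(\R^d)$ with a minimizer within distance $R$ of $x_0$. Let $0\le h\le\varepsilon$, and suppose that
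\[
M:=\Big\lfloor\frac{c_2LR^2}{N(\varepsilon+Nh)}\Big\rfloor\ge1 .
\]
Then for some such $f$ there are iterations $k_1<i_1<k_2<\dots<i_{M-1}<k_M<N$ with
\[
f(z_{k_j})>f(x_{k_j})+h\quad(j\le M),\qquad f(z_{i_j})<\min\{f(z_{k_j}),f(z_{k_{j+1}})\}-h\quad(j<M).
\]
\end{theorem}

\begin{proof}
Rescale so that $x_0=0$ and $R=\varepsilon=1$. Take $\sigma=0$, $\lambda=2/L$, $\eta=h$ and $T=2N+1$. Both $N\lambda M$ and $N^2\lambda\eta M$ are at most $2c_2$, so~\eqref{eq:condition} holds for small $c_2$.

Announce the optimal value $-5$ and run one stage from the initial state. Then let $f$ be the envelope of $\max\{\psi,-5\}$. By Lemmas~\ref{lem:consistent} and~\ref{lem:stage}, this function reproduces the answers of the stage and attains its minimum $-5$ at $\bar u$, where $\|\bar u\|\le1$. All values returned during the stage are at least $-1$. If the stage had covered all the queries, the final error would be at least $4$, contrary to the guarantee. It therefore ended with $M$ walls.

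Let $k_j$ be the iteration of the $j$-th wall, and let $m_j$ be the value of $m$ just before that wall. By~\eqref{eq:test} and Lemma~\ref{lem:sandwich},
\[
f(z_{k_j})>m_j+27\delta,\qquad m_j=f(x_{k_j}).
\]
Some query strictly between walls $j$ and $j+1$ returns a value at most $m_{j+1}+5\delta$. If $m_{j+1}<m_j$, take the query attaining $m_{j+1}$. Otherwise take the query that opens round $j+1$, and use Lemma~\ref{lem:stage}(i). By Lemma~\ref{lem:sandwich}, the iteration $i_j$ of this query has $f(z_{i_j})\le m_{j+1}+5\delta$. This is more than $22\delta\ge h$ below both $f(z_{k_j})$ and $f(z_{k_{j+1}})$. In particular, $k_j<i_j<k_{j+1}$.
\end{proof}

For $\varepsilon=O(LR^2/N^2)$ and $h=\varepsilon/N$, the theorem gives $\Omega(N)$ peaks. This applies to \texttt{NAG}, to \texttt{M-NAG}, and to every other deterministic first-order method with their rate.

\section{Lyapunov analysis for matching schemes}\label{sec:upper}

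We now show that the exponent in Theorem~\ref{thm:lower} is attained. The results of this section hold in every dimension and for every $q\in(0,1]$, and the schemes use the optimal value.

\subsection{Smooth optimization via lazy M-NAG}\label{sec:smooth}

Fix $\tau\in(0,1]$. \emph{Lazy} \texttt{M-NAG} combines the comparison~\eqref{eq:compare} with the following modification of~\eqref{eq:mixed}:
\begin{subequations}\label{eq:lazy}
\begin{align}
y_k&=(1-\tau)x_k+\tau u_k,\qquad z_k=y_k-\tfrac1L\nabla f(y_k),\\
E_k&=\Delta(z_k)-(1-\tau)\Delta(x_k),\\
u_{k+1}&=\begin{cases}u_k-\frac1{L\tau}\nabla f(y_k),&E_k>0,\\ u_k,&E_k\le0.\end{cases}
\end{align}
\end{subequations}
The iterations are grouped into epochs. An epoch begins by resetting $u_k=x_k$, and it ends as soon as the error has fallen to half of its value at that reset. To \emph{idle} means to take $y_k=x_k$, which never causes an overshoot. The scheme idles once the error is zero.

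\begin{theorem}\label{thm:epoch}
Let $f\in\mathcal S^1_{\mu,L}(\R^d)$ and $0<\tau\le\sqrt q$. Every epoch of lazy \texttt{M-NAG} lasts at most $4/\tau$ iterations. For all $\eta\ge0$ simultaneously, the number of its $\eta$-overshoots is at most
\[
\frac{2\tau^2}{q(\tau+\eta)} .
\]
There is also a monotone scheme with $s_k=0$, so that every query after $x_0$ is a trial point, that satisfies these bounds with $12$ and $8$ in place of $4$ and $2$.
\end{theorem}

\begin{proof}
Number the iterations of the epoch from zero. Write $\Delta_k=\Delta(x_k)$, $g_k=\nabla f(y_k)$ and $E_k^+=\max\{E_k,0\}$.

\smallskip\noindent(\textbf{1}) \emph{Lazy} \texttt{M-NAG}. The definition of $y_k$ gives
\begin{equation}\label{eq:split}
\tau(u_k-x^\star)=(1-\tau)(y_k-x_k)+\tau(y_k-x^\star).
\end{equation}
Apply~\eqref{eq:fund} at $y=y_k$ with $x=x_k$ and $x=x^\star$, using the weights $1-\tau$ and $\tau$. This yields
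\[
\tau\langle g_k,u_k-x^\star\rangle\ge E_k+\frac1{2L}\|g_k\|^2 .
\]
Consider the Lyapunov function $\mathcal E(k)=\frac{L\tau^2}{2}\|u_k-x^\star\|^2$. If $E_k>0$, then
\[
\mathcal E(k+1)-\mathcal E(k)=-\tau\langle g_k,u_k-x^\star\rangle+\frac1{2L}\|g_k\|^2\le-E_k .
\]
Otherwise $\mathcal E$ does not change. Since also $\Delta_{k+1}\le\Delta(z_k)$, we obtain
\begin{equation}\label{eq:budget}
\sum_kE_k^+\le\frac{L\tau^2}{2}\|x_0-x^\star\|^2,\qquad\Delta_{k+1}\le(1-\tau)\Delta_k+E_k^+ .
\end{equation}
By strong convexity, $\sum_kE_k^+\le\tau^2\Delta_0/q\le\Delta_0$. Summing the second inequality then gives $\tau\sum_k\Delta_k\le2\Delta_0$. Every iteration of the epoch has $\Delta_k>\Delta_0/2$, so there are at most $4/\tau$ of them. Each $\eta$-overshoot has
\[
E_k>(\tau+\eta)\Delta_k>(\tau+\eta)\Delta_0/2,
\]
and comparison with $\sum_kE_k^+\le\tau^2\Delta_0/q$ bounds their number.

\smallskip\noindent(\textbf{2}) \emph{The scheme with $s_k=0$.} Use the same epochs. The gradient at $x_k$ is known, since $x_k$ has been queried. Choose
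\[
z_k=y_k=\begin{cases}x_k-\frac1L\nabla f(x_k),&\|\nabla f(x_k)\|^2\ge L\tau\Delta_k,\\ (1-\tau)x_k+\tau u_k,&\text{otherwise}.\end{cases}
\]
Now put $E_k=\Delta(y_k)-(1-\tau/2)\Delta_k$. Set $u_{k+1}=u_k-g_k/(2L\tau)$ if $E_k>0$, and $u_{k+1}=u_k$ otherwise.

In the first case,~\eqref{eq:fund} gives $E_k\le0$. In the second case, combine~\eqref{eq:split} and~\eqref{eq:coco} with $\|g_k-\nabla f(x_k)\|^2\ge\frac12\|g_k\|^2-\|\nabla f(x_k)\|^2$ to get
\[
\tau\langle g_k,u_k-x^\star\rangle\ge\Delta(y_k)-(1-\tau)\Delta_k+\frac{\|g_k\|^2}{4L}-\frac{\|\nabla f(x_k)\|^2}{2L}\ge E_k+\frac{\|g_k\|^2}{4L}.
\]
Hence $L\tau^2\|u_k-x^\star\|^2$ decreases by at least $E_k^+$ in every iteration, and $\sum_kE_k^+\le2\tau^2\Delta_0/q$. As before, $\frac\tau2\sum_k\Delta_k\le3\Delta_0$, so the epoch has at most $12/\tau$ iterations. Each $\eta$-overshoot has $E_k>(\tau+\eta)\Delta_0/4$, which gives the second bound.
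\end{proof}

\begin{theorem}\label{thm:upper}
Let $N\ge1$ and $\rho,\eta\ge0$, and put $\tau=\alpha(\rho,\eta)/9$. Run either scheme of Theorem~\ref{thm:epoch} for $J=\lfloor N\tau/12\rfloor$ epochs, and idle afterwards. For every $f\in\mathcal S^1_{\mu,L}(\R^d)$, at most $\rho N$ of the $N$ iterations are $\eta$-overshoots, and
\[
\Delta(x_N)\le2^{\,1-N\alpha(\rho,\eta)/108}\,\Delta(x_0).
\]
\end{theorem}

\begin{proof}
The $J$ epochs fit into $N$ iterations and each halves the error, which proves the rate. Each epoch contains at most $P=8\tau^2/(q(\tau+\eta))$ $\eta$-overshoots. By~\eqref{eq:alpha}, $9\tau$ is at most one of the four terms of $\bar\alpha$.

If $9\tau\le q$ or $9\tau\le\sqrt{q\eta}$, then $P<1$, so no $\eta$-overshoot occurs. In the other two cases, $\tau^2\le q\rho$ or $\tau^3\le q\rho\eta$. Either inequality gives
\[
JP\le\frac{N\tau^3}{q(\tau+\eta)}\le\rho N.\qedhere
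\]
\end{proof}

The bound $N\tau^3/(q(\tau+\eta))$ holds for every height during the same run. With $\tau$ of order $a$, it matches Corollary~\ref{cor:spectrum}.

\begin{remark}
Theorem~\ref{thm:peaks} is sharp up to a factor $O(\ln^2N)$ when $N\ge2$ and $\varepsilon\ge4LR^2\ln^2N/N^2$. To see this, run~\eqref{eq:lazy} from $u_0=x_0$ without restarts, with $\tau=2\ln N/N$, and idle once the error is at most $\varepsilon$. The inequalities~\eqref{eq:budget} use only convexity. Together with $\Delta_0\le LR^2/2$, they show that the error reaches $\varepsilon\ge L\tau^2R^2$ within $N$ iterations. Before then, each trial point with $f(z_k)>f(x_k)+h$ has $E_k>h+\varepsilon/N$. There are therefore at most $2LR^2\ln^2N/(N\varepsilon+N^2h)$ such points.
\end{remark}

\subsection{Composite optimization via lazy M-FISTA}

Let $\Phi=f+g$ with $f\in\mathcal S^1_{\mu,L}(\R^d)$ and $g\in\mathcal F^0(\R^d)$. Define the proximal step and the proximal subgradient by
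\[
P_{1/L}(y)=\mathop{\arg\min}_x\Big\{g(x)+\frac L2\big\|x-y+\tfrac1L\nabla f(y)\big\|^2\Big\},\qquad G(y)=L\big(y-P_{1/L}(y)\big).
\]
By~\cite[Lemma~2.3]{BT09a}, for all $x$ and $y$,
\begin{equation}\label{eq:prox}
\Phi(P_{1/L}(y))-\Phi(x)\le\langle G(y),y-x\rangle-\frac1{2L}\|G(y)\|^2 .
\end{equation}
\emph{Lazy} \texttt{M-FISTA} is~\eqref{eq:lazy} with $G$ in place of $\nabla f$. The comparison, the error $\Delta$ and the overshoots now refer to $\Phi$.

\begin{theorem}\label{thm:composite}
For every such $\Phi$ with known optimal value, lazy \texttt{M-FISTA} satisfies the bounds stated for lazy \texttt{M-NAG} in Theorems~\ref{thm:epoch} and~\ref{thm:upper}, with the same parameters.
\end{theorem}

\begin{proof}
The proofs for lazy \texttt{M-NAG} use the objective only through~\eqref{eq:fund} and the bound $\frac\mu2\|x-x^\star\|^2\le\Delta(x)$. The first is replaced by~\eqref{eq:prox}, and the second holds because $\Phi$ is $\mu$-strongly convex.
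\end{proof}

Since $g=0$ is allowed, the exponent is also optimal for the composite class, under the assumptions of Theorem~\ref{thm:lower}.

\section{Conclusion and future work}\label{sec:conclusion}

For deterministic schemes that know the optimal value, in high dimension and at large condition number, we have found the best exponent compatible with a given frequency and height of overshoots, up to absolute constants. The order $\mu/L$ proved by Fu and Shi can be exceeded exactly when the allowed frequency or the tolerated height exceeds that order. Full acceleration requires one of them to be of constant order, or their product to be of order at least $\sqrt{\mu/L}$. The constants in the lower bounds, including the threshold on the condition number, are very large, and we have not tried to optimize them.

Several questions remain. Our adversary positions its walls after seeing the queries, so the proofs do not cover randomized schemes. The matching schemes use $f^\star$, and we do not know whether the whole range of~\eqref{eq:alpha} is attainable without it. Under strong convexity we count overshoots above the best value, and it is open whether the same exponent governs separate peaks. Finally, we have not analyzed \texttt{M-NAG-SC} individually: Corollary~\ref{cor:spectrum} describes what it, or any replacement, must discard in order to accelerate.

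\end{document}
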